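# Manifold Fitting with Exact Normal Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a manifold to noisy data requires an estimate of its normal spaces. The method of Yao and Xia obtains one in two stages: local principal component analysis (PCA), followed by a weighted average of projections. Curvature generally tilts both stages, and more data do not remove the tilt. We ask on which manifolds there is no tilt at all, and answer the question in every dimension and codimension. For each stage there is a gap: on a compact $d$-manifold, the noiseless population error at bandwidth $r$ is either at least of order $r^{d+1}$ or zero for all small $r$. In the second case, the normal space is an invariant subspace of the population matrix at every bandwidth and every level of Gaussian noise. Local PCA is exact precisely on isoparametric submanifolds and their focal manifolds. Averaging is exact precisely on products of isoparametric submanifolds and orbits from an explicit table. The latter class contains the flag manifolds of symmetric matrices and infinitely many inhomogeneous manifolds. It omits most Stiefel manifolds, where averaging introduces a bias that PCA does not have.

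## 1. Introduction

High dimensional observations often concentrate near a manifold of much lower dimension. In many applications this manifold is a set of matrices, such as rotations, orthonormal frames or projections. Manifold fitting seeks to reconstruct it inside the ambient space from samples

$$x_i=y_i+\xi_i,\qquad i=1,\dots,N,$$

where the $y_i$ are uniform on a latent manifold $\mathcal M\subset\mathbb R^D$, the $\xi_i$ are $N(0,\sigma^2I_D)$, and all are independent.

To move a nearby point $x$ onto $\mathcal M$, one needs the normal space at its nearest point $x^*\in\mathcal M$. This paper determines the manifolds on which local averaging finds that space with no systematic error.

### 1.1 Related work

Fefferman et al. (2018) estimate normal spaces by averaging projections and rounding the average to a projection. Yao and Xia (2019) apply this operation to the output of local PCA and prove an error of $O(r)$ under Gaussian noise, for $r\asymp\sqrt\sigma$. Later work has mainly improved the position of the fitted manifold (Fefferman et al., 2019; Yao et al., 2023). Li and Yao (2026) and Qiao and Yao (2026) identify the leading displacement of their estimators as a multiple of the mean curvature vector $H$.

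For tangent spaces, Singer and Wu (2012) expand the bias of local PCA. Levada (2026) shows, for a related local covariance, that the leading tilt is governed by $\nabla^\perp H$. The geometric counterpart is the theorem of Ruh and Vilms (1970): the Gauss map is harmonic if and only if $\nabla^\perp H=0$. These results concern one term of an expansion and do not say when the whole error vanishes.

Exact averaging identities have been studied for scalar quantities on hypersurfaces and domains. Nitsche (1995) and Magnanini et al. (2006) consider the portions of spheres and balls cut off by a surface. Savo (2018) characterizes isoparametric tubes through heat flow. We know of no corresponding classification for normal projections.

Our proofs use the structure theory of isoparametric submanifolds, recalled in Section 2.1. They also use the compatibility of the Laplacian with such families, as developed by Radeschi (2014) and Lytchak and Radeschi (2018).

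### 1.2 Motivation

Let $\Pi_y$ be the projection onto the normal space at $y\in\mathcal M$. Let $P_{x_i}$ be its PCA estimate at $x_i$, and let $\alpha_i(x)$ be normalized radial weights. Yao and Xia split their error into a PCA term and an averaging term:

$$\sum_i\alpha_i(x)P_{x_i}-\Pi_{x^*}=\sum_i\alpha_i(x)\big(P_{x_i}-\Pi_{x_i^*}\big)+\Big(\sum_i\alpha_i(x)\Pi_{x_i^*}-\Pi_{x^*}\Big).\tag{1.1}$$

Their closing discussion observes a cancellation in the second term on a circle. It attributes this to a "symmetric" property, whose definition and characterization are left for future work.

We ask when the cancellation is complete. It is complete if reflection in each normal space preserves $\mathcal M$. Such manifolds are called extrinsically symmetric and were classified by Ferus (1980). One might expect these, or perhaps the homogeneous manifolds, to be the answer. Both guesses are wrong.

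### 1.3 Main contribution

We establish the following for compact connected manifolds of any dimension and codimension.

- If either stage has population error $o(r^{d+1})$, then it has no error.
- Exactness of each stage is equivalent to finitely many trace identities for the shape operators.
- We list all manifolds satisfying these identities.
- On the listed manifolds, Gaussian noise of any level creates no coupling between tangent and normal directions.

The main idea is to use points $x$ off the manifold. At such points the averaging window is stretched by the shape operator in the direction $x-x^*$. The leading error therefore detects every power of that operator.

### 1.4 Organization

Section 2 gives the definitions and results. Section 3 derives the trace identities and analyzes them on isoparametric families. Section 4 proves the main theorems, Section 5 gives examples, and Section 6 discusses the scope of the results. Two computations are placed in Appendix A.

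## 2. Problem and results

### 2.1 Content and notations

Throughout, $\mathcal M\subset\mathbb R^D$ is a compact, connected, embedded $C^\infty$ submanifold without boundary. It has dimension $1\le d<D$ and reach $\tau$. For a normal vector $\nu$ at $y$, let $S_\nu$ be the shape operator. For a normal vector $\eta$ and a symmetric operator $B$ on $T_y\mathcal M$, define $C_\eta[B]\in T_y\mathcal M$ by

$$\langle C_\eta[B],X\rangle=\operatorname{tr}\big(B\,(\nabla_XS)_\eta\big).$$

By the Codazzi equation, $\langle(\nabla_XS)_\eta Y,Z\rangle$ is symmetric in $X,Y,Z$.

The manifold has *constant principal curvatures* if the eigenvalues of $S_{\nu(t)}$ are constant whenever $\nu(t)$ is a parallel normal field along a curve. Differentiating $\operatorname{tr}S_{\nu(t)}^{n+1}$ shows that this is equivalent to

$$C_\nu[S_\nu^n]=0\qquad\text{for all }y,\ \nu\text{ and }0\le n<d.\tag{2.1}$$

We will also need the stronger condition

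$$C_\eta[S_\nu^n]=0\qquad\text{for all }y,\ \nu,\ \eta\text{ and }0\le n<d.\tag{2.2}$$

By the Cayley–Hamilton theorem, each condition extends to all $n\ge0$.

A manifold with constant principal curvatures and flat normal bundle is *isoparametric*. A compact one, together with its parallel and focal manifolds, partitions $\mathbb R^D$ into compact connected *leaves*. We call this partition an *isoparametric family*. Leaves of maximal dimension, and their points, are *regular*. A function is *basic* if it is constant on leaves.

**Proposition 1** (Terng, 1985; Palais and Terng, 1988; see also Lytchak and Radeschi, 2018). *After a translation, every isoparametric family has the following properties.*

*(a) Each leaf lies in a sphere about the origin, dilations permute the leaves, and the leaves are the level sets of a polynomial map. The uniform probability measure on the leaf through $x$ depends continuously on $x$. Lebesgue measure is a mixture of these measures over regular $x$.*

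*(b) At a regular point $x$ we have $\mathbb R^D=\mathfrak a_x\oplus\bigoplus_iE_i(x)$. Here $\mathfrak a_x\ni x$ is the normal space of the leaf through $x$, and the $E_i(x)$ are the common eigenspaces of its shape operators. Any leaf $\mathcal M$ has a unique point $x^*$ nearest to $x$. This point lies in $\mathfrak a_x$, and the normal space of $\mathcal M$ there is the sum of $\mathfrak a_x$ and some of the $E_i(x)$.*

*(c) If $F$ is smooth and basic, then $\Delta F$ is basic and $\nabla F$ is a parallel normal field along each regular leaf.*

Two constructions produce such families.

**Orbit families.** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition of a noncompact real simple Lie algebra, with involution $\theta$. The leaves are the orbits in $\mathfrak p$ of the connected group $K$ generated by $\operatorname{ad}\mathfrak k$. Below, "orbit" means a nonzero orbit of this kind. Each is $Kb$, with $b$ in a fixed maximal abelian subspace $\mathfrak a\subset\mathfrak p$.

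For a restricted root $\lambda$, put $\mathfrak p_\lambda=\mathfrak p_{-\lambda}=(1-\theta)\mathfrak g_\lambda$ and $\mathfrak k_\lambda=(1+\theta)\mathfrak g_\lambda$. Put $\mathfrak p_0=\mathfrak a$. The tangent space of $Kb$ at $b$ is the sum of the $\mathfrak p_\lambda$ with $\lambda(b)\ne0$. For $\nu\in\mathfrak a$, the operator $S_\nu$ acts on such a $\mathfrak p_\lambda$ as $-\lambda(\nu)/\lambda(b)$. We use the tables of roots and multiplicities in Helgason (1978, Chapter X). Rank one orbits are spheres, which we regard as coming from $\mathfrak{so}(1,n)$, of type $A_1$.

**Clifford families** (Ferus et al., 1981). Let $Q_0,\dots,Q_m$ be symmetric matrices on $\mathbb R^{2l}$ with $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$, where $1\le m\le l-2$. Put $q_i(y)=\langle Q_iy,y\rangle$ and $q=(q_0,\dots,q_m)$. The leaves are the level sets of $(\|y\|^2,\|q\|^2)$, and $y$ is regular when $0<\|q(y)\|<\|y\|^2$. The family is unchanged if the $Q_i$ are replaced by another orthonormal basis of their span. We write $E_\pm$ for the $\pm1$ eigenspaces of $Q_0$.

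**Proposition 2** (known classification results).

*(a) $\mathcal M$ has constant principal curvatures if and only if it is a leaf of an isoparametric family.*

*(b) Every isoparametric family is a product of orbit families, Clifford families and a family of points.*

*(c) A Clifford family is an orbit family if $m\le2$, if $m=4$ and $Q_0\cdots Q_4=\pm I$, or if $(m,l)$ is $(5,8)$, $(6,8)$ or $(9,16)$.*

*(d) If $\nabla S=0$, then $\mathcal M$ is congruent to a product of orbits.*

Part (a) is due to Heintze et al. (1991); see also Berndt et al. (2016). Part (b) combines Terng (1985) and Thorbergsson (1991) with the classification of isoparametric hypersurfaces in spheres. The last cases of that classification are due to Dorfmeister and Neher (1985), Cecil et al. (2007), Miyaoka (2013) and Chi (2020). Parts (c) and (d) are from Ferus et al. (1981) and Ferus (1980).

### 2.2 Definition of the two errors

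Fix an integer $\beta\ge2$. The weights of Yao and Xia are $\tilde\alpha_i(x)=(1-\|x-x_i\|^2/r^2)_+^\beta$ and $\alpha_i=\tilde\alpha_i/\sum_j\tilde\alpha_j$. For $d(x,\mathcal M)<\min(r,\tau)$, the population matrices behind the two terms of (1.1) are

$$A_{x,r}=\frac{\mathbb E[\tilde\alpha_1(x)\Pi_{x_1^*}]}{\mathbb E[\tilde\alpha_1(x)]},\qquad \Lambda_{x,r}=\mathbb E\big[(x_1-x)(x_1-x)^T\,\big|\,\|x_1-x\|\le r\big].$$

Let $\Pi_{\rm hi}(B)$ be the projection onto the eigenvectors of the $D-d$ largest eigenvalues of $B$. Fix $0<c<(d+3)^{-1/2}$. For $\sigma=0$ define

$$e_{\rm avg}(r)=\sup_{d(x,\mathcal M)\le cr}\|\Pi_{\rm hi}(A_{x,r})-\Pi_{x^*}\|,\qquad e_{\rm pca}(r)=\sup_{d(x,\mathcal M)\le cr}\|\Pi_{\rm hi}(-\Lambda_{x,r})-\Pi_{x^*}\|.$$

Put $v=(x-x^*)/r$. Comparison with the tangent plane gives, uniformly as $r\to0$,

$$A_{x,r}=\Pi_{x^*}+o(1),\qquad r^{-2}\Lambda_{x,r}=\frac{1-\|v\|^2}{d+2}(I-\Pi_{x^*})+vv^T+o(1).\tag{2.3}$$

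Our choice of $c$ gives both matrices a spectral gap, so the errors are well defined for small $r$.

### 2.3 Exactness of the approximated normal space

**Definition 3.** An orbit $Kb$ is *admissible* if it satisfies the condition in its row of the following table. The table covers all orbit families.

| $\mathfrak p$ or $\mathfrak g$ | Condition on $b$ |
|---|---|
| Restricted roots of type $A$, $D$ or $E$; complex $\mathfrak g$; square quaternionic matrices, $\mathfrak{sp}(p,p)$ | None |
| Non-square real or quaternionic matrices, $\mathfrak{so}(p,q)$ and $\mathfrak{sp}(p,q)$ | Nonzero singular values are distinct |
| Non-square complex matrices, $\mathfrak{su}(p,q)$ | Singular values are distinct and nonzero |
| Complex square, symmetric or skew matrices, $\mathfrak{su}(p,p)$, $\mathfrak{sp}(p,\mathbb R)$, $\mathfrak{so}^*(2n)$; also $\mathfrak e_{6(-14)}$, $\mathfrak e_{7(-25)}$ | Maximal rank: no root $2e_i$ vanishes |
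| $\mathfrak f_{4(4)}$, $\mathfrak e_{6(2)}$, $\mathfrak e_{7(-5)}$, $\mathfrak e_{8(-24)}$ | No long root vanishes |
| $\mathfrak g_{2(2)}$ | No root vanishes |

In particular, every regular orbit is admissible.

**Theorem 4** (averaging). *The following are equivalent.*

1. *$\liminf_{r\to0}r^{-(d+1)}e_{\rm avg}(r)=0$.*
2. *$e_{\rm avg}(r)=0$ for all small $r$.*
3. *$A_{x,r}$ commutes with $\Pi_{x^*}$ for all $\sigma\ge0$, $r>0$ and $d(x,\mathcal M)<\min(r,\tau)$.*
4. *The identities (2.2) hold.*
5. *$\mathcal M$ is congruent to a product $\mathcal M_1\times\dots\times\mathcal M_k\times\{0\}$, where each $\mathcal M_i$ is an isoparametric submanifold or an admissible orbit.*

**Theorem 5** (local PCA). *The following are equivalent.*

1. *$\liminf_{r\to0}r^{-(d+1)}e_{\rm pca}(r)=0$.*
2. *$e_{\rm pca}(r)=0$ for all small $r$.*
3. *$\Lambda_{x,r}$ commutes with $\Pi_{x^*}$ for all $\sigma\ge0$, $r>0$ and $d(x,\mathcal M)<\min(r,\tau)$.*
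4. *The identities (2.1) hold.*
5. *$\mathcal M$ is an isoparametric submanifold or a focal manifold of one.*

Exactness gives the parametric rate while the bandwidth and the noise level stay fixed.

**Corollary 6.** *Fix a sufficiently small $r$ and a point $x$ with $d(x,\mathcal M)\le cr$. Under the conditions of Theorem 4, for every fixed $\sigma\ge0$,*

$$\Pi_{\rm hi}\Big(\sum_i\alpha_i(x)\Pi_{x_i^*}\Big)=\Pi_{x^*}+O_P(N^{-1/2}).$$

*Under the conditions of Theorem 5, the same rate holds for the sample PCA estimate of $\Pi_{x^*}$ at $x$, for every sufficiently small fixed $\sigma$.*

The proofs are arranged as follows. Lemma 7 and Proposition 8 derive the trace identities from a small error. Lemma 9 controls averages over a leaf and leads to Theorem 5. Propositions 10–12 treat orbit and Clifford families and lead to Theorem 4.

## 3. Identities regarding the local averages

### 3.1 Properties of $A_{x,r}$ and $\Lambda_{x,r}$

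**Lemma 7.** *Let $\sigma=0$, $y\in\mathcal M$ and $\Pi=\Pi_y$. For a normal vector $\nu$, write $x=y+\nu$, $r^2=\|\nu\|^2+\delta^2$ and $G=(I-S_\nu)^{-1}$. Then $A_{x,r}$ and $\Lambda_{x,r}$ extend smoothly in $(\nu,\delta)$ to a neighborhood of $(0,0)$. For every normal vector $\eta$,*

$$(I-\Pi)A_{x,r}\eta=-\frac{\delta^2}{2(d+2\beta+2)}\big(C_\eta[G]+S_\eta G\,C_\nu[G]\big)+O(\delta^4),\tag{3.1}$$

$$(I-\Pi)\Lambda_{x,r}\eta=-\frac{\delta^2}{2(d+2)}\langle\nu,\eta\rangle\,G\,C_\nu[G]+O(\delta^4).\tag{3.2}$$

*Moreover, if a curve $y(t)$ in $\mathcal M$ has $y(0)=y$, $y'(0)=X$ and $y''(0)$ normal, then*

$$(I-\Pi)\frac{d^2}{dt^2}\Big|_{t=0}\Pi_{y(t)}\eta=-C_\eta[XX^T].\tag{3.3}$$

The proof is in Appendix A.1.

**Proposition 8.** *If (2.2) fails, then $e_{\rm avg}(r)\ge c'r^{d+1}$ for some $c'>0$ and all small $r$. If (2.1) fails, the same bound holds for $e_{\rm pca}$.*

**Proof.** Choose a point where (2.2) fails. Let $n<d$ be the least exponent for which $C_\eta[S_\nu^n]$ is not identically zero in $(\nu,\eta)$. Since $G=\sum_jS_\nu^j$, we have $C_\nu[G]=O(\|\nu\|^{n+1})$. By (3.1), the Taylor series of $(I-\Pi)A_{x,r}\Pi$ contains a nonzero multiple of $\delta^2C_\eta[S_\nu^n]$.

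The lowest nonzero homogeneous part of this series therefore has degree at most $n+2\le d+1$. It cannot vanish on the open cone $\{\delta>0,\ \|\nu\|<cr\}$. Along some ray in this cone, $\|[A_{x,r},\Pi]\|$ is thus at least a constant times $r^{d+1}$. On the other hand,

$$\|[A_{x,r},\Pi]\|=\|[A_{x,r},\Pi-\Pi_{\rm hi}(A_{x,r})]\|\le2e_{\rm avg}(r).$$

If (2.1) fails, take the least $n<d$ for which $C_\nu[S_\nu^n]$ is not identically zero. Then (3.2) contains a nonzero term of degree $n+4\le d+3$. The same argument applies, since $\|\Lambda_{x,r}\|\le r^2$ gives $\|[\Lambda_{x,r},\Pi]\|\le2r^2e_{\rm pca}(r)$. ∎

### 3.2 Properties of averages over a leaf

On a sphere about the origin, a radial weight centered at $x$ is a function of $\langle x,y\rangle$. It will therefore be enough to study exponential weights.

**Lemma 9.** *Consider an isoparametric family. Let $\mathcal B$ be an algebra of basic polynomials that contains $1$ and $\|y\|^2$ and separates the leaves. Let $\mathcal V$ be a $\mathcal B$-module of vector-valued polynomials that is spanned by homogeneous elements and satisfies $\Delta\mathcal V\subset\mathcal V$. Then, for every leaf $L\ne\{0\}$ and every $p\in\mathcal V$, the function*

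$$z\mapsto\int_Le^{\langle z,y\rangle}p(y)\,dy$$

*is a locally uniform limit of elements of $\mathcal V$.*

**Proof.** For homogeneous $p\in\mathcal V$, consider the identity

$$(2\pi)^{-D/2}\int_{\mathbb R^D}e^{\langle z,y\rangle}p(y)e^{-\|y\|^2/2}dy=e^{\|z\|^2/2}(e^{\Delta/2}p)(z).$$

The part of degree $n$ on the right belongs to $\mathcal V$. Let $\mathbb S$ be the sphere containing $L$. In polar coordinates, the part of degree $n$ on the left is a positive multiple of $\int_{\mathbb S}\langle z,y\rangle^np(y)\,dy$. This proves the assertion with $\mathbb S$ in place of $L$.

We may replace $p$ by $\phi p$ with $\phi\in\mathcal B$. By the Stone–Weierstrass theorem, we may then take any continuous basic $\phi$ on $\mathbb S$. Finally, let $\phi$ run through basic probability densities concentrating at $L$. By Proposition 1(a), these converge weakly to the uniform measure on $L$. ∎

Taking $\mathcal V=\mathcal B$ to be the algebra of all basic polynomials shows that

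$$\Phi_L(z)=\int_Le^{\langle z,y\rangle}dy\quad\text{is basic.}\tag{3.4}$$

We say that a leaf $\mathcal M$ has *property (E)* if

$$\int_Le^{\langle z,y\rangle}\Pi_{y^*}\,dy\quad\text{commutes with }\Pi_{z^*}\tag{3.5}$$

for every regular $z$ and every leaf $L$ that is regular or equal to $\mathcal M$. Nearest points and normal projections here refer to $\mathcal M$.

### 3.3 Properties of orbit families

**Proposition 10.** *An orbit satisfying (2.2) is admissible. An admissible orbit has property (E).*

**Proof.** Let $\Gamma$ be the lattice generated by the restricted roots. Let $\lambda,\mu$ each be a root or zero, with $\mu\ne\pm\lambda$. Call them *linked* if $\mu-\lambda\in2\Gamma$. Reducing the root systems modulo $2\Gamma$ gives the following complete list of linked pairs, up to signs:

- $\{e_i-e_j,e_i+e_j\}$ in types $B$ and $BC$;
- $\{2e_i,2e_j\}$ in types $C$ and $BC$;
- $\{0,2e_i\}$ in type $BC$;
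- two orthogonal long roots in type $F_4$;
- two orthogonal roots in type $G_2$.

Call a linked pair *split* if exactly one member vanishes at $b$. Comparing with the table, we see that $Kb$ is inadmissible in exactly two situations:

(a) some split pair consists of two roots of multiplicity one;

(b) $\mathfrak p$ is a space of non-square matrices and some pair $\{e_i-e_j,e_i+e_j\}$ is split.

*Step 1: (2.2) excludes (a) and (b).* Let $\lambda,\mu$ be linked roots with $\lambda(b)=0\ne\mu(b)$. By the list, $\rho=(\mu-\lambda)/2$ is a root not proportional to $\lambda$, and $\rho/2$ is not a root. Also $\rho(b)\ne0$. For generic $\nu\in\mathfrak a$, the space $\mathfrak p_\rho\oplus\mathfrak p_{2\rho}$ is an eigenspace of $S_\nu$. The projection $B$ onto it is a polynomial in $S_\nu$, so (2.2) gives $C_\eta[B]=0$.

Let $R=\operatorname{ad}(X+\theta X)$, with $X$ in $\mathfrak g_\rho$ or $\mathfrak g_{2\rho}$. The curve $e^{tR}b$ has velocity proportional to $X-\theta X$ and acceleration in $\mathfrak a$. Its normal projection is $e^{tR}\Pi e^{-tR}$, where $\Pi=\Pi_b$. The second derivative of this projection is $R^2\Pi-2R\Pi R+\Pi R^2$. For $\eta\in\mathfrak p_\lambda$, the vector $R\eta$ is tangent, so the left side of (3.3) equals $(I-\Pi)R^2\eta$.

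If $X\in\mathfrak g_{2\rho}$, then $R^2\eta\in\mathfrak p_\lambda+\mathfrak p_{\lambda+4\rho}+\mathfrak p_{\lambda-4\rho}$, which has no component in $\mathfrak p_\mu$. Let $R_k$ correspond to an orthonormal basis $X_k$ of $\mathfrak g_\rho$. Then $C_\eta[B]=0$ implies

$$\sum_kR_k^2\,\mathfrak p_\lambda\perp\mathfrak p_\mu.\tag{3.6}$$

Equivalently, $\sum_k(\operatorname{ad}X_k)^2$ vanishes on $\mathfrak g_\lambda$.

In case (a), the map $X\mapsto(\operatorname{ad}X)^2|_{\mathfrak g_\lambda}$ is a real quadratic form on $\mathfrak g_\rho$. For $X\ne0$, the elements $X,\theta X$ generate a copy of $\mathfrak{sl}_2$ acting on $\bigoplus_j\mathfrak g_{\lambda+j\rho}$. A power of the raising operator between two weight spaces is injective or surjective. The quadratic form therefore has no nontrivial zero. It is definite and has nonzero trace, contradicting (3.6).

In case (b), realize $\mathfrak p$ as the $q\times p$ matrices over $\mathbb F=\mathbb R,\mathbb C$ or $\mathbb H$, with $q>p$ and matrix units $U_{ij}$. Take $\lambda=e_i-e_j$, $\mu=e_i+e_j$ and $\rho=e_j$. Up to a common factor, the $R_k$ are the left multiplications by $aU_{nj}-\bar aU_{jn}$. Here $n>p$, and $a$ runs over the standard real basis of $\mathbb F$. The square of each sends $U_{ij}+U_{ji}\in\mathfrak p_\lambda$ to $-U_{ji}$. This is not orthogonal to $U_{ij}-U_{ji}\in\mathfrak p_\mu$, again contradicting (3.6).

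*Step 2: admissible orbits have property (E).* By $K$-equivariance we may assume $z\in\mathfrak a$ and $z^*=b$. Let $Z$ be the group of automorphisms of $\mathfrak g$ that commute with $\theta$ and fix $\mathfrak a$ pointwise. It acts orthogonally on $\mathfrak p$ and preserves every orbit and every $\mathfrak p_\lambda$. Hence the symmetric matrix in (3.5) commutes with $Z$. It suffices to show that no nonzero $Z$-equivariant map $\mathfrak p_\lambda\to\mathfrak p_\mu$ exists when $\lambda(b)=0\ne\mu(b)$.

Each homomorphism $\chi:\Gamma\to\{\pm1\}$ defines an element of $Z$ acting on $\mathfrak g_\lambda$ as $\chi(\lambda)$. These elements dispose of all pairs that are not linked. Since (a) and (b) are excluded, three cases remain.

*The algebra $\mathfrak g$ is complex.* The group $Z$ contains a maximal torus of $K$. This torus acts on $\mathfrak p_\lambda$ with weights $\pm\lambda$, so distinct root spaces are inequivalent.

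*The algebra is $\mathfrak{sp}(p,q)$, and the pair is $\{0,2e_j\}$ or $\{2e_i,2e_j\}$.* Conjugate by unit quaternions in the $j$th diagonal position. This fixes $\mathfrak a$ and $\mathfrak p_{2e_i}$, and has no nonzero fixed vector in $\mathfrak p_{2e_j}=(\operatorname{Im}\mathbb H)U_{jj}$.

*The algebra is $\mathfrak{su}(p,q)$, $\mathfrak{so}^*(4p+2)$ or $\mathfrak e_{6(-14)}$.* Here $\mathfrak p$ has a $K$-invariant complex structure $J$, with $J\mathfrak a=\bigoplus_j\mathfrak p_{2e_j}$ and $J\mathfrak p_{e_i-e_j}=\mathfrak p_{e_i+e_j}$ (Loos, 1977). The group $Z$ contains an element $\iota$ that anticommutes with $J$. To obtain it, take complex conjugation in a Chevalley basis for a compact Cartan subalgebra. It fixes the vectors $X_\gamma+X_{-\gamma}$ spanning $\mathfrak a$, where the $\gamma$ are strongly orthogonal noncompact roots, and it negates the center of $\mathfrak k$.

The element $\iota$ acts as $-1$ on $\mathfrak p_{2e_j}$, which settles $\{0,2e_j\}$. A split pair $\{e_i-e_j,e_i+e_j\}$ can remain only for the last two algebras. There the centralizer of $\mathfrak a$ in $K$ induces the standard action of $SO(4)$ or $SO(6)$ on $\mathfrak p_{e_i-e_j}$. An equivariant map to $\mathfrak p_{e_i+e_j}$ is therefore a real multiple of $J$. It commutes with $\iota$ only if it is zero. ∎

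### 3.4 Properties of Clifford families

Most Clifford families have no transitive symmetry group. A parity argument takes the place of the group $Z$.

**Proposition 11.** *Every regular leaf of a Clifford family has property (E).*

**Proof.** Add an index $\bullet$, with $Q_\bullet=I$ and $q_\bullet=\|y\|^2$. On a regular leaf $L$, the matrix $\Pi_{y^*}$ is the projection onto

$$\mathfrak a_y=\operatorname{span}\Big(y,\ \sum_{i=0}^mq_i(y)Q_iy\Big).$$

The Gram matrix of these two vectors is constant on $L$. Hence the integral in (3.5) is a linear combination of the matrices

$$Q_i\,\nabla^2\Phi_{ij}(z)\,Q_j,\qquad\text{where }\ \Phi_{ij}(z)=\int_Le^{\langle z,y\rangle}q_i(y)q_j(y)\,dy$$

and $i,j\in\{\bullet,0,\dots,m\}$. We show that, in a suitable basis of the Clifford system, each of them preserves $\mathfrak a_z$.

Let $\mathcal B=\mathbb R[q_\bullet,\|q\|^2]$. For $0\le i,j\le m$,

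$$\Delta q_i=0,\qquad\langle\nabla q_i,\nabla q_j\rangle=4q_\bullet\delta_{ij},\qquad\langle\nabla q_\bullet,\nabla q_i\rangle=4q_i.$$

It follows that the modules $\mathcal B$, $\mathcal Bq$ and $\mathcal Bqq^T+\mathcal BI$ are closed under $\Delta$. By Lemma 9, on the regular set,

$$\Phi_{\bullet\bullet}=f_0,\qquad\Phi_{\bullet i}=f_1q_i,\qquad\Phi_{ij}=f_2q_iq_j+f_3\delta_{ij},\tag{3.7}$$

where the $f_k$ are smooth functions of $(q_\bullet,\|q\|^2)$.

Choose the basis so that $q_1(z)=\dots=q_m(z)=0$, and call the indices $1,\dots,m$ positive. Then $\mathfrak a_z$ is spanned by the components $z_\pm\in E_\pm$ of $z$, so it is preserved by $Q_\bullet$ and $Q_0$. For distinct positive $i,j$,

$$Q_i\mathfrak a_z\perp\mathfrak a_z,\qquad Q_iQ_j\mathfrak a_z\perp\mathfrak a_z.\tag{3.8}$$

The first relation holds because $Q_i$ exchanges $E_\pm$ and $q_i(z)=0$. The second holds because $Q_iQ_j$ is skew and preserves $E_\pm$.

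Regard (3.7) as functions of $(q_\bullet,q_0,\dots,q_m)$. For $a\in\mathfrak a_z$, the chain rule gives

$$Q_i\nabla^2\Phi_{ij}Q_ja=2\sum_k(\partial_k\Phi_{ij})\,Q_iQ_kQ_ja+4\sum_{k,n}(\partial_k\partial_n\Phi_{ij})\,\langle Q_nz,Q_ja\rangle\,Q_iQ_kz.$$

By (3.7), a derivative here vanishes at $z$ unless every positive index occurs an even number of times among its subscripts. In each surviving term of the first sum, $Q_iQ_kQ_j$ is $\pm I$ or $\pm Q_0$, so the term lies in $\mathfrak a_z$.

Consider a surviving term of the second sum. If every positive index occurs evenly in $(i,k)$, then $Q_iQ_kz\in\mathfrak a_z$. Otherwise some positive index occurs exactly once in $(n,j)$, and $\langle Q_nz,Q_ja\rangle=0$ by (3.8).

The symmetric matrix in (3.5) thus preserves $\mathfrak a_z$, which is the range of $\Pi_{z^*}$. ∎

The focal leaves of Clifford families give no further examples.

**Proposition 12.** *If a nonzero focal leaf of a Clifford family satisfies (2.2), then it is congruent to a product of orbits.*

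The proof is in Appendix A.2.

## 4. Proofs of Theorem 4, Theorem 5 and Corollary 6

In both theorems, 3 implies 2 by (2.3), and 2 trivially implies 1. Proposition 8 shows that 1 implies 4. It remains to prove that 4 implies 5 and that 5 implies 3.

We begin with a reduction common to both theorems. Let $\mathcal M$ be a leaf of an isoparametric family. For $\sigma>0$, the density of $x_1$ at $w$ is proportional to $e^{-\|w\|^2/2\sigma^2}\Phi_{\mathcal M}(w/\sigma^2)$, which is basic by (3.4). The law of $x_1$ is therefore a mixture of uniform measures on regular leaves. For $\sigma=0$ it is uniform on $\mathcal M$.

Let $F(y)$ be $\Pi_{y^*}$ for Theorem 4 and $(y-x)(y-x)^T$ for Theorem 5. We claim that statement 3 follows from

$$\int_Le^{t\langle x,y\rangle}\,[F(y),\Pi_{x^*}]\,dy=0\tag{4.1}$$

for all $t>0$, all regular $x$, and all leaves $L$ that are regular or equal to $\mathcal M$.

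Indeed, (4.1) extends by continuity to every $x$ with $d(x,\mathcal M)<\tau$. By uniqueness of the Laplace transform, the exponential can then be replaced by any bounded measurable function of $\langle x,y\rangle$. Since $\|y\|$ is constant on $L$, this includes every bounded measurable function of $\|x-y\|$. Mixing over $L$ proves the claim.

**Proof of Theorem 5.** Statements 4 and 5 are equivalent by Proposition 2(a). Assume them. For regular $x$,

$$\int_Le^{t\langle x,y\rangle}(y-x)(y-x)^Tdy=\nabla^2\Phi_L-x\nabla\Phi_L^T-\nabla\Phi_L\,x^T+\Phi_L\,xx^T,$$

where $\Phi_L$ and its derivatives are evaluated at $tx$. The decomposition in Proposition 1(b) is the same at $x$ and $tx$.

By (3.4) and Proposition 1(c), $\nabla\Phi_L$ is a parallel normal field on the leaf through $tx$. On tangent vectors of that leaf, $\nabla^2\Phi_L$ is therefore the negative of a shape operator, so it preserves each $E_i(x)$. The other three terms annihilate each $E_i(x)$. Since $T_{x^*}\mathcal M$ is a sum of some of these spaces, (4.1) follows. ∎

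**Proof of Theorem 4.** Assume (2.2). Then (2.1) holds. By Proposition 2(a,b), $\mathcal M$ is a product of orbits, Clifford leaves and a point. Taking $\nu$ and $\eta$ in one factor shows that every factor satisfies (2.2). By Proposition 12, each focal Clifford factor is itself a product of orbits, and these again satisfy (2.2). All orbit factors are admissible by Proposition 10. The remaining factors are regular Clifford leaves, which are isoparametric. This proves 5.

Now assume 5. By Proposition 2(b), we may refine the product so that each nontrivial factor is an admissible orbit or a regular Clifford leaf. Each has property (E), by Propositions 10 and 11. In the product family, the integral in (3.5) is block diagonal, and each block is a scalar multiple of the integral for the corresponding factor. Hence $\mathcal M$ has property (E).

Finally, $(tx)^*=x^*$ because $\mathcal M$ lies in a sphere about the origin. Taking $z=tx$ in (3.5) gives (4.1). ∎

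**Proof of Corollary 6.** If $\|x_1-x\|\le r$, then $\|x_1^*-x^*\|\le4r$. For small $r$ we thus have $\|A_{x,r}-\Pi_{x^*}\|\le1/4$ for every $\sigma$. Theorem 4 gives $\Pi_{\rm hi}(A_{x,r})=\Pi_{x^*}$, with a spectral gap.

For small $r$, the set $\mathcal M\cap\partial B(x,r)$ has measure zero, so $\Lambda_{x,r}$ is continuous at $\sigma=0$. The gap in (2.3) therefore persists for small $\sigma$. Theorem 5 gives $\Pi_{\rm hi}(-\Lambda_{x,r})=\Pi_{x^*}$.

Both sample matrices are ratios of averages of bounded i.i.d. variables, so they have error $O_P(N^{-1/2})$. The map $\Pi_{\rm hi}$ is smooth wherever there is a gap, which completes the proof. ∎

## 5. Examples

**Test manifolds of Yao and Xia.** Both stages are exact on the circle and the sphere. Neither is exact on a torus of revolution, whose mean curvature is not constant. Both are exact on a product of two circles in $\mathbb R^4$.

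**Matrix manifolds.** Symmetric or Hermitian matrices with prescribed eigenvalues form orbits of type $A$. Both stages are thus exact on the Grassmannians and flag manifolds embedded in this way. Most of these flag manifolds are not extrinsically symmetric. Square real matrices give type $D$, which covers $SO(n)$ and the essential matrices of computer vision, with singular values $(1,1,0)$.

**Stiefel manifolds.** Consider $\{Y\in\mathbb R^{q\times p}:Y^TY=I\}$, with $2\le p<q$. This is an orbit with a repeated nonzero singular value. Local PCA is exact on it, while averaging is not. For instance, averaging is exact when rotations are stored as $3\times3$ matrices, and biased when only their first two columns are stored.

**Inhomogeneous manifolds.** Infinitely many Clifford families have regular leaves on which no group of rigid motions acts transitively (Ferus et al., 1981). The choice $(m,l)=(3,8)$ gives such a manifold of dimension $14$ in $\mathbb R^{16}$. Both stages are exact on all of them.

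## 6. Discussion

The cancellation that Yao and Xia observed on a circle is complete exactly when (2.2) holds. The case $n=0$ of (2.2) is the Ruh–Vilms condition $\nabla^\perp H=0$. The remaining $d-1$ identities force the error to vanish altogether. Since (2.2) implies (2.1), local PCA is exact wherever averaging is. The Stiefel manifolds show that the converse fails.

Our theorems concern the two terms of (1.1) separately. With unbounded noise, PCA at a rare distant sample can select the wrong eigenvectors, and we make no exactness claim for the contribution of such samples to the combined estimator. Nor does an exact normal space remove the displacement of the fitted manifold along that space. The full classification in Proposition 2(b) is needed for Theorem 4 but not for Theorem 5.

We do not claim that the exponent $d+1$ is optimal. For a hypersurface of a sphere, the identities with $n=0,1$ say that the mean and scalar curvatures are constant. By (3.1), they give $e_{\rm avg}(r)=O(r^4)$. Replacing $d+1$ by $3$ in Theorem 4 would therefore imply the strong form of Chern's conjecture for embedded hypersurfaces.

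## Appendix A. Proofs

### A.1 Proof of Lemma 7

Take $y=0$ and write $\mathcal M$ locally as a graph $(w,g(w))$ over its tangent space. Then

$$Dg(w)^T\eta=S_\eta w+\tfrac12C_\eta[ww^T]+O(\|w\|^3),$$

and the volume element is $\omega(w)=1+O(\|w\|^2)$. The formula for the normal projection of a graph gives

$$(I-\Pi)\Pi_{(w,g(w))}\eta=-(I+Dg^TDg)^{-1}Dg^T\eta=-S_\eta w-\tfrac12C_\eta[ww^T]+O(\|w\|^3).\tag{A.1}$$

The curve in (3.3) has $w(t)=tX+O(t^3)$, so (3.3) follows.

Put $\varphi(w)=\|(w,g(w))-x\|^2-\|\nu\|^2$. Then $\varphi(0)=0$ and

$$\nabla\varphi=2G^{-1}w-C_\nu[ww^T]+O(\|w\|^3).\tag{A.2}$$

Let $\mathrm{Av}$ denote averaging with weight $(\delta^2-\varphi)_+^\beta\,\omega\,dw$. For PCA we take $\beta=0$, meaning the indicator of $\{\varphi<\delta^2\}$.

The Morse lemma with parameters gives coordinates $\zeta$, smooth in $\nu$, in which $\varphi=\|\zeta\|^2$. Substitute $\zeta=\delta\zeta'$, so that the integrals run over the unit ball. This shows that the average of any smooth function is smooth in $(\nu,\delta)$ and even in $\delta$.

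The probability density proportional to $(1-\|\zeta'\|^2)_+^\beta$ has covariance $\kappa I$, where $\kappa=(d+2\beta+2)^{-1}$. Hence

$$\mathrm{Av}(ww^T)=\kappa\delta^2G+O(\delta^3).$$

The vector field $(\delta^2-\varphi)_+^\beta\nabla\varphi$ is the gradient of a compactly supported Lipschitz function, so $\mathrm{Av}(\nabla\varphi/\omega)=0$. By (A.2),

$$\mathrm{Av}(w)=\tfrac12\kappa\delta^2\,G\,C_\nu[G]+O(\delta^3).$$

Averaging (A.1) gives (3.1). Averaging $w\langle g(w)-\nu,\eta\rangle$ with $\beta=0$ gives (3.2). Evenness in $\delta$ improves both remainders to $O(\delta^4)$. ∎

### A.2 Proof of Proposition 12

Up to dilation, the nonzero focal leaves are the subsets $\mathcal M_+=\{q=0\}$ and $\mathcal M_-=\{\|q\|=1\}$ of the unit sphere.

**The leaf $\mathcal M_+$.** We show that (2.2) forces $\nabla S=0$, so that Proposition 2(d) applies.

At $y\in\mathcal M_+$, the vectors $y,Q_0y,\dots,Q_my$ form an orthonormal basis of the normal space. Differentiate $\|y\|^2=1$ and $q_i(y)=0$ along a geodesic with velocity $X$. This gives

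$$y''=-\|X\|^2y-\sum_{j=0}^m\langle Q_jX,X\rangle Q_jy,\qquad\langle y''',Q_iy\rangle=-3\langle y'',Q_iX\rangle.$$

The symmetric form $c_i(X,Y,Z)=\langle(\nabla_XS)_{Q_iy}Y,Z\rangle$ therefore satisfies

$$c_i(X,X,X)=3\sum_{j=0}^m\langle Q_jX,X\rangle\langle Q_iX,Q_jy\rangle.\tag{A.3}$$

Write $y=(u+v)/\sqrt2$ with unit vectors $u\in E_+$ and $v\in E_-$, and put $\nu=Q_0y$. The eigenspaces of $S_\nu$ for $-1$, $1$ and $0$ are, respectively,

$$U=E_+\ominus\operatorname{span}(u,Q_jv),\qquad V=E_-\ominus\operatorname{span}(v,Q_ju),\qquad\operatorname{span}(Q_j\nu),$$

where $1\le j\le m$. For a unit vector $e\in U$ and $i\ge1$, polarizing (A.3) gives

$$c_i(e,e,Q_i\nu)=1+2\sum_{j=1}^m\langle Q_je,Q_i\nu\rangle\langle Q_ie,Q_jy\rangle=1-\sum_{j=1}^m\langle Q_ie,Q_ju\rangle^2.$$

The last expression is the squared length of the projection of $Q_ie$ onto $V$. By (2.2), its sum over an orthonormal basis of $U$ is zero. Hence $Q_iU\perp V$ for all $i\ge1$.

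Every tangent vector has the form $X=X_U+X_V+Q\nu$, with $Q$ in the span of $Q_1,\dots,Q_m$. By (A.3),

$$c_0(X,X,X)=-3\langle QX,X\rangle=-6\langle QX_U,X_V\rangle=0.$$

The basis of the Clifford system was arbitrary, so every $c_i$ vanishes. Also $(\nabla S)_y=0$, since $\mathcal M_+$ lies in the unit sphere. Thus $\nabla S=0$.

**The leaf $\mathcal M_-$.** We show that (2.2) forces one of the cases in Proposition 2(c). Assume $m\ge2$. From now on, indices range over $1,\dots,m$, and $Q_t=\sum_it_iQ_i$ for $t\in\mathbb R^m$.

The leaf $\mathcal M_-$ is the union of the unit spheres of the $+1$ eigenspaces of the unit combinations of $Q_0,\dots,Q_m$. Near a unit vector $u\in E_+$, it is parametrized by

$$\frac{(I+Q_t)(u+w)}{\sqrt{(1+\|t\|^2)(1+\|w\|^2)}},\qquad t\in\mathbb R^m,\quad w\in E_+\ominus\mathbb Ru.$$

Indeed, $(I+Q_t)E_+$ is the $+1$ eigenspace of $\big((1-\|t\|^2)Q_0+2Q_t\big)/(1+\|t\|^2)$.

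The normal space at $u$ is $\mathbb Ru\oplus N_u$, where $N_u=E_-\ominus\operatorname{span}(Q_iu)$. Up to third-order terms, the orthonormal tangent coordinates are $W=w$ and $T_i=t_i+\langle Q_tw,Q_iu\rangle$. Up to fourth-order terms, the height in a direction $\eta\in N_u$ is therefore

$$\langle Q_TW,\eta\rangle-\sum_i\langle Q_TW,Q_iu\rangle\langle Q_iW,\eta\rangle.$$

For $\nu\in N_u$, the quadratic term shows that $S_\nu$ pairs the $T_j$ direction with the direction $W=Q_j\nu$. Hence $C_\eta[S_\nu]=0$ says that $\sum_j\partial_{T_j}\partial_{Q_j\nu}$ annihilates the cubic term. Using $\langle\nu,Q_iu\rangle=0$, this becomes

$$\sum_{i<j}\langle Q_iQ_j\nu,\eta\rangle\,Q_iQ_ju=0\qquad\text{for all unit }u\in E_+\text{ and all }\nu,\eta\in N_u.\tag{A.4}$$

We regard the $Q_iQ_j$, $i<j$, as an orthonormal basis of $\mathfrak{so}(m)$.

*Reducible systems.* Let $W_1,W_2$ be orthogonal irreducible summands of the Clifford system, and put $W_k^\pm=W_k\cap E_\pm$. If $u\in W_1^+$, then $W_2^-\subset N_u$. As $\nu,\eta$ range over $W_2^-$, the elements $\sum_{i<j}\langle Q_iQ_j\nu,\eta\rangle Q_iQ_j$ span the orthogonal complement of the kernel of the action of $\mathfrak{so}(m)$ on $W_2^-$. By (A.4), this ideal acts trivially on $W_1^+$.

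Since $Q_1Q_2$ is invertible, the ideal is nonzero and proper. This forces $m=4$, and the kernels on $W_1^+$ and $W_2^-$ must differ. For $m=4$, the product $Q_0\cdots Q_4$ acts on $W_k$ as a sign $\epsilon_k$. The kernel on $W_k^\pm$ is determined by the sign $\pm\epsilon_k$ with which $Q_1\cdots Q_4$ acts there. Thus $\epsilon_1=\epsilon_2$. As the summands were arbitrary, $Q_0\cdots Q_4=\pm I$.

*Irreducible systems.* Here $l=1,2,4,4,8,8,8,8$ for $m=1,\dots,8$, and $l$ is multiplied by $16$ when $m$ increases by $8$. Since $l\ge m+2$, either $(m,l)$ is one of the three pairs in Proposition 2(c), or $m\ge10$. In the latter case,

$$2(l-8)>(m-4)^2.\tag{A.5}$$

We show that (A.4) and (A.5) are incompatible. The Gram matrix of the unit vectors $Q_iQ_ju$, $i<j$, has an eigenvalue $s>0$. Let $(h_{ij})_{i<j}$ be a unit eigenvector, extend it antisymmetrically, and set $R=\sum_{i<j}h_{ij}Q_iQ_j$. Then

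$$\langle Ru,Q_iQ_ju\rangle=sh_{ij},\qquad\|Ru\|^2=s.$$

Pairing (A.4) with $Ru$ shows that $\langle R\nu,\eta\rangle=0$ for all $\nu,\eta\in N_u$.

For four distinct indices, $Q_iQ_jQ_kQ_n$ has trace zero on $E_-$, because it anticommutes with $Q_iQ_p$ for any fifth index $p$. Hence $\|R|_{E_-}\|_F^2=l$. The relation $RQ_k=Q_kR+2\sum_ih_{ik}Q_i$ gives

$$\sum_k\|RQ_ku\|^2=ms+8-8s,\qquad\langle RQ_ku,Q_ju\rangle=(s-2)h_{kj}.$$

Since $R$ is skew, the squared Frobenius norm of its compression to $N_u$ is

$$l-2(ms+8-8s)+2(s-2)^2=2s^2-2(m-4)s+l-8.$$

By (A.5), this is positive for every real $s$. But the compression was shown to be zero, a contradiction. ∎
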